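\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\wspi}[1]{\mathrm{WSP}_{#1}}
\DeclareMathOperator{\nxt}{next}

\begin{document}

\title{Greedy Plans and Workflow Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of a workflow must be given to a user who is authorized to perform it.
In addition, a constraint may name two sets of steps and demand that some pair of steps, one from each set, go to the same user, or that some such pair go to different users.
Crampton and Gutin showed that satisfiability for $k \geqslant 2$ steps, $n$ users and $c$ constraints of this kind can be decided in time $O(k^{2c}(c(k-1)^k+kn))$, and that the factor $k^{2c}$ can be replaced by $(k-1)^c$ if one set in each constraint is a singleton.
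We give a short, self-contained proof of their theorem that removes both factors, leaving $O(c(k-1)^k+kn)$.
The proof rests on a single exchange argument, and uses neither the rewriting of constraints in the original proof nor the bipartite matching in later ones.
The algorithm stores a table of size exponential in $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that automates a business process must decide who carries out each step of it.
An authorization policy says which steps each user may perform.
Further rules, such as separation of duty and binding of duty, restrict how steps may be shared among users.

Consider, for example, a process in which a purchase is requested ($r$), approved ($a$) and paid for ($p$).
The user who requests the purchase must also make the payment, and must not give the approval.
User $1$ is authorized for all three steps, user $2$ for $r$ only, and user $3$ for $r$ and $p$.
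Suppose we run through the users in order and give each group of steps to the next user who can perform it.
If we serve $\{r,p\}$ first, then it takes user $1$ and nobody is left for $a$.
If we serve $\{a\}$ first, then it takes user $1$, the group $\{r,p\}$ takes user $3$, and every rule is respected.

The {\sc Workflow Satisfiability Problem} (WSP) asks for an assignment that respects all the rules.
It is NP-hard even when every rule is a separation of duty, so Wang and Li~\cite{WaLi10} studied it with the number of steps as a parameter.
The main theorem of Crampton and Gutin~\cite[\S 3.4]{CrGu13} bounds its complexity for constraints built from the relations $=$ and $\ne$.
Their proof passes through a chain of reductions to simpler instances.
The simplest later approach that we know of enumerates the partitions of the set of steps and solves a bipartite matching problem for each one~\cite{KaGaGu15,KaPaGuGa19}.

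In this paper, we show that for these constraints the procedure in our example is enough.
If the workflow is satisfiable, then the procedure succeeds for some grouping of the steps and some order of the groups.
Our contributions are:
\begin{itemize}
  \item to prove this fact by one exchange argument (Lemma~\ref{lem:greedy});
  \item to deduce the theorem of Crampton and Gutin, with a running time that is linear rather than exponential in the number of constraints (Theorem~\ref{thm:main} and Corollary~\ref{cor:cg});
  \item to show that the same argument covers user-independent constraints, and seniority constraints when the users are linearly ordered (Section~\ref{sec:applications}).
\end{itemize}

Section~\ref{sec:background} fixes our notation.
Section~\ref{sec:greedy} contains the whole proof of the main result, which relies on nothing from the literature except Stirling's formula.
The two extensions in Section~\ref{sec:applications} are proved in the appendix.
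Section~\ref{sec:conclusion} compares our proof with earlier ones.

\section{Background}\label{sec:background}

We follow the terminology of~\cite{CrGu13}.
We omit the order in which steps are executed, since it plays no part in the problem.

\subsection{The Workflow Satisfiability Problem}

An instance consists of a set $S$ of $k$ \emph{steps}, a set $U=\{1,\dots,n\}$ of \emph{users}, an \emph{authorization policy} $A \subseteq S \times U$, and a set $C$ of $c$ \emph{constraints}.
The numbering of the users is arbitrary.
We write $A(u)=\{s \in S : (s,u) \in A\}$, and say that $u$ is \emph{authorized for} a set of steps $T$ if $T \subseteq A(u)$.
A constraint is a triple $(\rho,S',S'')$, where $\rho$ is a binary relation on $U$ and $S',S'' \subseteq S$.

\begin{Def}
A \emph{plan} is a map $\pi : S \to U$.
It is \emph{authorized} if $s \in A(\pi(s))$ for every step $s$.
It \emph{satisfies} $(\rho,S',S'')$ if $(\pi(s'),\pi(s'')) \in \rho$ for some $s' \in S'$ and $s'' \in S''$.
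It is \emph{valid} if it is authorized and satisfies every member of $C$.
\end{Def}

To solve an instance is to return a valid plan or to report that there is none.
In $\wspi{3}(=,\ne)$, the relation in every constraint is $=$ or $\ne$.
Its special case $\wspi{2}(=,\ne)$ also requires that at least one of the two sets in every constraint be a singleton.

We assume throughout that $k \geqslant 2$.
(With one step, it suffices to try a single authorized user.)

\subsection{Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} (FPT) with parameter $k$ if it can be solved in time $f(k)N^{O(1)}$, where $N$ is the size of the input and $f$ is a computable function.
We measure time on a unit-cost random access machine.
We use subsets of $S$ as $k$-bit array indices, and allow $O(k)$ time to form such an index or to compare two subsets.

\section{Solving WSP Using Greedy Plans}\label{sec:greedy}

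Informally, a constraint based on $=$ or $\ne$ is unaffected when one user hands all of her steps to an idle user.
We therefore look at a valid plan whose users are as small as possible.
This has two consequences:
\begin{itemize}
  \item among users with identical authorizations, only the first $k$ can occur in the plan;
  \item once we know which steps share a user, and in what order those users come, the users themselves are forced.
\end{itemize}

\subsection{Greedy Plans}

Call a user $u$ \emph{retained} if there are fewer than $k$ users $v<u$ with $A(v)=A(u)$.
Since $S$ has $2^k$ subsets, at most $k2^k$ users are retained.
For $u \geqslant 0$ and $T \subseteq S$, let $\nxt(u,T)$ be the least retained user $v>u$ who is authorized for $T$, if there is one.

\begin{Def}
Let $(T_1,\dots,T_m)$ be an ordered partition of $S$ into non-empty sets.
Put
\[
  u_0=0, \qquad u_i=\nxt(u_{i-1},T_i) \quad (1 \leqslant i \leqslant m).
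\]
If $u_1,\dots,u_m$ all exist, then the plan that assigns the steps of each $T_i$ to $u_i$ is the \emph{greedy plan} of $(T_1,\dots,T_m)$.
\end{Def}

Every greedy plan is authorized, by the definition of $\nxt$.

\begin{Lem}\label{lem:greedy}
If an instance of $\wspi{3}(=,\ne)$ has a valid plan, then it has a valid greedy plan.
\end{Lem}

\begin{proof}
Choose a valid plan $\pi$ that minimizes $\sum_{s \in S}\pi(s)$.
Let $u_1<\dots<u_m$ be the users it employs, let $T_i=\pi^{-1}(u_i)$, and let $u_0=0$.
For each $i$, we claim that
\begin{equation}\label{eq:exchange}
  \text{every user $v<u_i$ who is authorized for $T_i$ is one of $u_1,\dots,u_{i-1}$.} \tag{$*$}
\end{equation}
Any other such $v$ would be idle in $\pi$.
Reassigning $T_i$ to $v$ would then keep the plan authorized and would not change which pairs of steps share a user.
This would give a valid plan with a smaller sum, so \eqref{eq:exchange} holds.

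By \eqref{eq:exchange}, at most $i-1<k$ users $v<u_i$ have $A(v)=A(u_i)$, so $u_i$ is retained.
By \eqref{eq:exchange} again, no user strictly between $u_{i-1}$ and $u_i$ is authorized for $T_i$.
Hence $u_i=\nxt(u_{i-1},T_i)$ for every $i$, and $\pi$ is the greedy plan of $(T_1,\dots,T_m)$.
\end{proof}

\subsection{Solving $\mathrm{WSP}(=,\ne)$}

It remains to list the greedy plans and test them.

\begin{Thm}\label{thm:main}
An instance of $\wspi{3}(=,\ne)$ with $k \geqslant 2$ steps, $n$ users and $c$ constraints can be solved in time $O(c(k-1)^k+kn)$.
\end{Thm}

\begin{proof}
If $c=0$, we need only look for an authorized user for each step, which takes time $O(kn)$.
If $c \geqslant 1$, we proceed as follows.
\begin{enumerate}
  \item \emph{Find the retained users.}
  Make one pass through $U$, keeping a counter for each subset of $S$.
  This takes time $O(2^k+kn)$.

  \item \emph{Tabulate $\nxt(u,T)$ for all $T \subseteq S$, and for $u$ retained or $0$.}
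  For each $T$, scan the list of retained users backwards, remembering the last one seen who is authorized for $T$.
  The table is indexed by subsets and positions in this list.
  It has $O(k4^k)$ entries and is filled in time $O(k^24^k)$.

  \item \emph{Test the greedy plans.}
  Generate every ordered partition of $S$ by taking each of the $k!$ orderings of $S$ and cutting it into non-empty intervals in each of the $2^{k-1}$ possible ways.
  For each one, read its greedy plan from the table, if it has one, in time $O(k^2)$.
  Check each constraint by inspecting at most $k^2$ pairs of steps.
\end{enumerate}
Return the first plan that satisfies all the constraints; being greedy, it is authorized and hence valid.
If there is no such plan, then by Lemma~\ref{lem:greedy} the instance has no valid plan.

Since $2^k \leqslant 2 \cdot k!$, the total time is $O(ck^22^kk!+kn)$.
Finally, Stirling's formula and the inequality $k^k \leqslant 4(k-1)^k$ give
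\[
  k^22^kk! = O\big(k^{5/2}(2/e)^k\,k^k\big) = O\big((k-1)^k\big). \qedhere
\]
\end{proof}

Every instance of $\wspi{2}(=,\ne)$ is an instance of $\wspi{3}(=,\ne)$, and the factors $(k-1)^c$ and $k^{2c}$ are at least $1$.
Moreover, the bound in Theorem~\ref{thm:main} is linear in $c$ and $n$.
We therefore obtain both the theorem of Crampton and Gutin and its corollary~\cite[\S 3.4]{CrGu13}.

\begin{Cor}\label{cor:cg}
For $k \geqslant 2$, one can decide $\wspi{2}(=,\ne)$ in time $O((k-1)^c(c(k-1)^k+kn))$ and $\wspi{3}(=,\ne)$ in time $O(k^{2c}(c(k-1)^k+kn))$.
Both problems are FPT.
\end{Cor}

\begin{Rem}\label{rem:space}
The first two stages of the algorithm are needed only for the precise running time.
The proof of Lemma~\ref{lem:greedy} still applies if every user is declared retained, and each greedy plan can then be found by one scan of $U$.
This already gives an FPT algorithm, which runs in time $O(2^kk!\,(ck^2+kn))$ and polynomial space.
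\end{Rem}

\section{Further Applications}\label{sec:applications}

The list of greedy plans does not depend on the constraints, so the argument carries over to other kinds of constraint.
We give two examples.
In both, fixed-parameter tractability was already known by other methods.

\subsection{User-Independent Constraints}

Following Cohen \emph{et al.}~\cite{CoCrGaGuJo14}, call a property of plans \emph{user-independent} if it depends only on which pairs of steps share a user.

\begin{Pro}\label{pro:ui}
Let $P$ be a user-independent property that can be tested on a plan in time $t$.
In time $O(2^kk!\,(k^2+t)+kn)$, one can find an authorized plan with property $P$ or report that there is none.
\end{Pro}

Any Boolean combination of constraints based on $=$ and $\ne$ is user-independent.
For these two relations, the proposition thus covers constraint expressions with negation~\cite[\S 3.6]{CrGu13}.
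It also covers the search for an authorized plan that violates some constraint~\cite[\S 5.2]{CrGu13}.

\subsection{Seniority Constraints}

Suppose that the users are linearly ordered by seniority and are numbered in that order.
We may then also allow constraints $(<,S',S'')$.
This is a special case of the setting of Crampton \emph{et al.}~\cite{CrCrGuJoRa12}, who treat partial orders by dynamic programming over a tree decomposition of the Hasse diagram.

\begin{Pro}\label{pro:seniority}
If the relation in every constraint is $=$, $\ne$ or the usual order $<$ on $\{1,\dots,n\}$, then WSP can be solved in time $O(c(k-1)^k+k2^kn)$.
\end{Pro}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the theorem of Crampton and Gutin from one property of a least valid plan, namely~\eqref{eq:exchange}.
That property both limits the users who need to be considered and determines which of them are used.
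The constraints are never transformed; the algorithm only evaluates them on complete plans.

\subsection{Related Work}

Wang and Li~\cite{WaLi10} first proved that $\wspi{2}(=,\ne)$ is FPT.
Building on their methods, Crampton and Gutin~\cite{CrGu13} select one pair of steps from each constraint in every possible way.
For each selection, they contract the connected components of the graph of equalities, set aside the steps with at least $k$ authorized users, and search exhaustively among the rest.
The selection is the source of the factors $(k-1)^c$ and $k^{2c}$, and because of them a separate bound on the number of distinct constraints is needed for fixed-parameter tractability.
Our proof has no selection, contraction or count of constraints.
It shares with theirs the idea that $k$ candidates for a task are enough.

Crampton, Gutin and Yeo~\cite{CrGuYe13} solve WSP for \emph{regular} constraints, which include those of $\wspi{2}(=,\ne)$, in time $\widetilde{O}(2^k(c+n^2))$.
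They rely on the set partitioning algorithm of Bj\"orklund, Husfeldt and Koivisto~\cite{BjHuKo09}, and a constraint $(=,S',S'')$ need not be regular.
Cohen \emph{et al.}~\cite{CoCrGaGuJo14} handle user-independent constraints by dynamic programming.
Like us, they take the users in a fixed order, but they maintain a representative of each equivalence class of partial plans.

The closest work is that of Karapetyan \emph{et al.}~\cite{KaGaGu15,KaPaGuGa19}, from which we take the scheme of enumerating partitions of $S$ and then finding users for the blocks.
They find the users by bipartite matching, and they also cache up to $k$ authorized users for each block.
Their analysis charges $O(kn)$ to each partition.
It therefore does not imply the bounds of Corollary~\ref{cor:cg}, in which the coefficient of $n$ is polynomial in $k$ for fixed $c$.
One could close this gap by first discarding users as we do.
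The resulting proof would need an exchange argument to justify the discarding, together with a matching algorithm and its proof of correctness.
Lemma~\ref{lem:greedy} shows that, once the blocks are ordered, the exchange argument does both jobs.
The price is that we examine ordered rather than unordered partitions, so the algorithms just cited have a better dependence on $k$ than ours.

The individual ingredients of our proof are familiar.
Taking the next suitable user is the textbook leftmost rule for testing whether one word is a subsequence of another.
Obtaining a matching by greedy choices in a suitable order recalls serial dictatorship, which produces every Pareto-optimal house allocation~\cite{AbSo98}.
Enumerating ordered partitions is a standard method for temporal constraints~\cite{JoLa17}.
Keeping boundedly many identical elements is a standard kernelization rule, and users have been grouped by their authorizations in work on resiliency~\cite{CrGuWa16}.
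Our contribution is to combine them in Lemma~\ref{lem:greedy}, which we have not seen in the literature on WSP.

\subsection{Future Work}

The table in the proof of Theorem~\ref{thm:main} has $O(k4^k)$ entries.
The theorem of Crampton and Gutin concerns time only, but their algorithm can be run in polynomial space.
The algorithm of Remark~\ref{rem:space} also uses polynomial space, at the cost of a larger coefficient of $n$.
It would be interesting to know whether an equally short argument gives time $O(c(k-1)^k+kn)$ and polynomial space together.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pro:ui}]
In Lemma~\ref{lem:greedy}, read ``valid'' as ``authorized and having property $P$''.
The reassignment in its proof does not change which pairs of steps share a user, so it preserves $P$, and the proof applies unchanged.
Now run the three stages in the proof of Theorem~\ref{thm:main}, testing $P$ in place of the constraints.
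The first two stages take time $O(kn+k^24^k)$, and the third takes time $O(2^kk!\,(k^2+t))$.
The bound follows because $2^k \leqslant 2 \cdot k!$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:seniority}]
As in Theorem~\ref{thm:main}, we may assume that $c \geqslant 1$.
Declare every user retained.
Suppose that a valid plan exists, and choose $\pi$, $u_i$ and $T_i$ as in the proof of Lemma~\ref{lem:greedy}.
If a user $v$ with $u_{i-1}<v<u_i$ were authorized for $T_i$, then reassigning $T_i$ to $v$ would keep the plan authorized and would preserve the relations $=$, $\ne$ and $<$ between the users of any two steps.
This would give a valid plan with a smaller sum.
Hence $u_i=\nxt(u_{i-1},T_i)$ for every $i$, and $\pi$ is greedy.

It therefore suffices to run the second and third stages in the proof of Theorem~\ref{thm:main}.
The table now has $2^k(n+1)$ entries and is filled in time $O(k2^kn)$.
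The third stage takes time $O(c(k-1)^k)$, as before.
\end{proof}

\end{document}
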